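\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\crefname{assumption}{Assumption}{Assumptions}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diff}{diff}
\DeclareMathOperator{\Var}{Var}

\title{How Many Edits Hide a Watermarked Corpus?\\[2pt]
\large Exact Thresholds for Editors Without the Key}
\author{Claude}
\date{Autonomous unpublished manuscript}

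\begin{document}
\maketitle

\begin{abstract}
An auditor who holds a watermark key would like to certify that only a small share of a corpus came from the watermarked model. Existing bounds on this share assume that edits fall at random. We ask how many in-place substitutions defeat the audit when the editor is arbitrary, except that it does not hold the key. For the Gumbel-max watermark with context width $m$ and next-token probabilities at most $1-\delta$, the critical edit rates form a staircase,
\[
\beta_c=\frac{\E[X\mid X\le c]}{m+1},\qquad X\sim\mathrm{Bin}(m+1,\delta),
\]
where $\beta_c$ is the throughput of an Erlang-type loss system with $c$ servers. Every method based on pivots fails beyond $\beta_1=\delta/(1+m\delta)$. An auditor who also evaluates the key at contexts within Hamming distance $r$ of the published ones tolerates exactly the rates below $\beta_{r+1}$: at edit rate $b$, its minimax error for the share tends to $\frac12\min\{1,b/\beta_{r+1}\}$. Each step multiplies the required amount of text by the vocabulary size $|V|$. For $\beta_r<b<\beta_{r+1}$, the smallest upper bound that any auditor can certify on $N$ human documents of length $n$, with $n_0\le n\le|V|^r$, is of order $\min\{1,(|V|^r/Nn)^{1/2}\}$. No distortion-free watermark with the same context width does better. These results assume fresh key draws. With one shared key and sufficiently diverse text, the transitions with $r\le m/2$ occur at the same powers of $|V|$.
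\end{abstract}

\section{Introduction}\label{sec:intro}

A watermark \citep{aaronson,kirchenbauer} lets a provider ask what share of a collection of documents began as output of its model. \Citet{ye} bounds this share when the documents have been edited. Along the way, that paper shows that under Gumbel-max a substituted token scores \emph{below} a human one, because it lost the draw that the original token won. Its guarantees require an editor who selects positions at random and without regard to the tokens they hold, and it points out that lacking the key does not imply its conditions.

We ask what does follow from lacking the key. Our editor knows the model and the prompts, reads the whole corpus, and substitutes any tokens it likes, subject only to an average rate $b$. Up to what rate can an auditor still bound the share from above?

The familiar answer is $1/(m+1)$. If the key is hashed with the previous $m$ tokens, one edit in every $m+1$ leaves no position with both its token and its context intact. This answer is wrong in both directions. Substitutions cancel the signal of retained tokens, so fewer edits suffice to make the usual statistics exactly null. On the other hand, the tokens that follow an edit still depend on the key through a context that differs from the published one in few places. The auditor can sum over all such contexts. The sum is too noisy to say much about one document, but a corpus can average the noise away.

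The contest between these effects has an exact solution (\cref{tab:steps}). The editor's best strategy is to overwrite each token that is not the model's top choice, unless the context already contains enough edits to hide it. This is the rule of a telephone exchange that accepts a call unless all its lines are busy.

\begin{table}[h]
\centering
\caption{Critical substitution rates for context width $m=3$. The second row is the order of the number of tokens needed to tolerate rates between the previous column's and this one's.}
\label{tab:steps}
\begin{tabular}{lcccc}
\toprule
& $\beta_1$ (pivots) & $\beta_2$ & $\beta_3$ & $\beta_4$\\
tokens & $1$ & $|V|$ & $|V|^2$ & $|V|^3$\\
\midrule
$\delta=0.2$ & 0.125 & 0.184 & 0.199 & 0.200\\
$\delta=0.5$ & 0.200 & 0.364 & 0.467 & 0.500\\
$\delta=0.8$ & 0.235 & 0.460 & 0.661 & 0.800\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
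\begin{enumerate}
\item \textbf{Exact thresholds} (\cref{sec:identification}). The value function of a loss system yields a score whose mean no key-blind editor can push to zero at a rate below $\beta_{r+1}$ (\cref{prop:score}). The same system yields an attack, at that rate, after which everything within distance $r$ of the published contexts has exactly the human law (\cref{prop:attack}). Together they give the limiting minimax error for the share (\cref{thm:error}).
\item \textbf{The amount of text each step needs} (\cref{sec:bounds}). We give a finite-sample bound on the realized share that needs no stochastic model of the edits (\cref{prop:bound}). On human corpora its dependence on $N$, $n$ and $|V|$ is optimal among auditors with unlimited access to the key, and among distortion-free watermarks of context width $m$ (\cref{thm:rate}).
\item \textbf{One key} (\cref{sec:onekey}). When all documents and positions share one key, the lower half of the staircase survives under a diversity condition on the text (\cref{thm:onekey}).
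\end{enumerate}

\paragraph{Related work.}
The closest work is \citet{ye}, from which we take the target, the entropy budget and the negative signal of substitutions. That paper extends the edit model of \citet{lirobust}. Both treat a position with an altered context as null, and neither treats worst-case edits. The spread of one edit over the following positions goes back to \citet{kirchenbauer}, and \citet{corradetti} states the attack at rate $1/(m+1)$ explicitly. Attacks that target improbable tokens \citep{cheng} or that cover as many scored windows as a budget allows \citep{liu} have been evaluated empirically. \Citet{francati} prove that $1-1/|V|$ is the sharp corruption threshold for tamper-detection codes, with no constraint from a model or a context window; it equals our top step when next-token distributions are uniform. \Citet{chai} show that the full key vector at each position can be more informative than the pivot. In our terms both have reach $0$, so both fail beyond $\beta_1$. Undoing edits by search is an idea used by \citet{kuditipudi}, who align the text with a key sequence.

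Our tools are standard. The score $\log Y$ and the least-favourable two-point distribution appear in \citet{liframework}. The conditional law of a Gumbel-max draw is classical \citep{maddison}, as is the truncated binomial law of the Engset loss system \citep{kelly}. The lower bound counts overlaps of two hidden paths, as in \citet{ariascastro}. To our knowledge the reduction of watermark removal to a loss system, the thresholds $\beta_c$ and the matching rates are new.

\section{Setup}\label{sec:setup}

\paragraph{Watermarks.}
Fix a finite vocabulary $V$, a context width $m\ge1$ and $\delta\in(0,1)$. Put $k=\lceil1/(1-\delta)\rceil\ge2$ and assume $|V|\ge k$. A \emph{distortion-free decoder} maps a next-token distribution (NTP) $P$ and a key draw $\zeta$ to a token $\cS(P,\zeta)$ in the support of $P$, which has law $P$ when $\zeta$ is random. For Gumbel-max, $\zeta=(U_v)_{v\in V}$ has independent uniform entries and $\cS(P,\zeta)=\arg\max_vU_v^{1/P(v)}$. Our positive results concern Gumbel-max. Our impossibility results under \cref{ass:fresh} hold for every distortion-free decoder.

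A corpus has $N$ documents with positions $1-m,\dots,n$, of which the first $m$ only supply context. For a document $y$ write $\bar y_t=(y_{t-m},\dots,y_{t-1})$. The key assigns a draw $\zeta_{itu}$ to each document $i$, position $t\ge1$ and context $u\in V^m$, and the auditor can compute all of them.

\begin{assumption}[Fresh draws]\label{ass:fresh}
The draws $\zeta_{itu}$ are independent and identically distributed.
\end{assumption}

This extends the usual freshness assumption to contexts that do not occur in the text. It holds exactly for an ideal hash that also receives the position and a document identifier. It is in force everywhere except in \cref{sec:onekey}.

\paragraph{Editors without the key.}
\begin{definition}[Key-blind corpus]\label{def:blind}
A seed $\omega$, independent of the draws, determines the labels $Z_i\in\{0,1\}$, the human documents ($Z_i=0$), and the first $m$ tokens of the others. A watermarked document is generated by
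\[
w_{it}=\cS(P_{it},\zeta_{it\bar w_{it}}),\qquad t=1,\dots,n,
\]
where $P_{it}$ is a function of $\omega$ and $(w_{is})_{s<t}$ with $\max_vP_{it}(v)\le1-\delta$. Its published version $y_i\in V^{m+n}$ is an arbitrary function of $\omega$ and all the generated texts. For a human document, $w_i=y_i$.
\end{definition}

The seed contains the prompts, the model and the editor's coins, none of which the auditor sees. Let $d_i$ be the Hamming distance between $w_i$ and $y_i$, let $K=\sum_iZ_i$, and let $\rho=K/N$ be the \emph{realized share}. The editor respects the budget $b\ge0$ on the event
\[
\Omega_b=\Big\{\sum_id_i\le bnK\Big\}.
\]
It may distribute the edits over documents as it wishes.

\paragraph{Auditors.}
For $u,u'\in V^m$ let $\diff(u,u')\in\{0,1\}^m$ mark the coordinates where they differ, and let $|x|$ be the number of ones in $x$. A procedure has \emph{reach} $r\in\{0,\dots,m\}$ if it depends only on the published texts and the draws $\zeta_{itu}$ with $|\diff(u,\bar y_{it})|\le r$. The pivot is the entry of $\zeta_{it\bar y_{it}}$ at the token $y_{it}$, so procedures based on pivots have reach $0$. Reach $m$ is no restriction.

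\section{Identification}\label{sec:identification}

For $X\sim\mathrm{Bin}(m+1,\delta)$ and $c=0,\dots,m+1$, define
\begin{equation}\label{eq:beta}
\beta_c=\frac{\E[X\mid X\le c]}{m+1},\qquad\text{so that}\qquad
0=\beta_0<\beta_1=\frac{\delta}{1+m\delta}<\dots<\beta_{m+1}=\delta .
\end{equation}
This section shows that $\beta_{r+1}$ is the critical rate at reach $r$. Proofs not given here are in \cref{app:proofs}.

\subsection{The key given the texts}

We condition on everything the editor knows. Let $\cT$ be the $\sigma$-field generated by $\omega$ and all the $w_i$. The labels, NTPs and published texts are $\cT$-measurable.

\begin{lemma}[Conditional law of the draws]\label{lem:posterior}
Given $\cT$, the Gumbel-max draws are independent, and those not used in generation keep their unconditional law. A draw that produced the token $w$ from the NTP $P$ satisfies
\[
(-\log U_v)_{v\in V}\overset{d}{=}\big(P(v)E_0+\1\{v\ne w\}E_v\big)_{v\in V},
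\]
where $E_0$ and the $E_v$ are independent standard exponentials. In particular,
\begin{equation}\label{eq:identity}
\E[1+\log U_v\mid\cT]=\1\{v=w\}-P(v).
\end{equation}
\end{lemma}

The case $v\ne w$ is the representation behind the substitution lemma of \citet{ye}. By \eqref{eq:identity}, at the original context a retained token has mean score at least $\delta$ and a substituted token at least $\delta-1$. At every other context the mean score is $0$.

\subsection{A loss system}

Fix $c\in\{1,\dots,m+1\}$. Calls arrive in slots $t=1,2,\dots$ according to independent $\mathrm{Bern}(\delta)$ variables $\xi_t$. The state $x\in\{0,1\}^m$ records which of the last $m$ slots accepted a call. A slot is \emph{open} if $|x|<c$ and \emph{full} otherwise, and a call is accepted exactly when its slot is open. Write $x\circ e=(x_2,\dots,x_m,e)$. Let $\phi_j(x)$ be the expected number of calls accepted in $j$ slots starting from $x$, and define the weights
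\begin{equation}\label{eq:weights}
\lambda_t(x)=\1\{|x|<c\}\,\big[1+\phi_{n-t}(x\circ1)-\phi_{n-t}(x\circ0)\big],\qquad t=1,\dots,n.
\end{equation}
The bracket is the net cost of an edit: one now, less the edits it saves later.

\begin{lemma}[Loss system]\label{lem:loss}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $x'$ is obtained from $x$ by changing a $0$ to a $1$, then $\phi_j(x)-1\le\phi_j(x')\le\phi_j(x)$. Hence $0\le\lambda_t\le1$. Changing one $\xi_t$ changes the number of accepted calls by at most $1$.
\item $n\beta_c\le\phi_n(0)\le n\beta_c+m$.
\item For every $e=(e_{1-m},\dots,e_n)\in\{0,1\}^{m+n}$, with $\bar e_t=(e_{t-m},\dots,e_{t-1})$,
\[
\sum_{t=1}^n\lambda_t(\bar e_t)\,(\delta-e_t)\ \ge\ n\beta_c-|e| .
\]
\end{enumerate}
\end{lemma}

Part (iii) is deterministic, which is why it will apply to editors who read ahead.

\subsection{The score and the attack}

Fix a reach $r$, take the weights \eqref{eq:weights} with $c=r+1$, and write $U_{itu,v}$ for the entries of $\zeta_{itu}$. The score of document $i$ is
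\begin{equation}\label{eq:score}
T_i=\sum_{t=1}^n\sum_{u\in V^m}\lambda_t\big(\diff(u,\bar y_{it})\big)\,\big(1+\log U_{itu,y_{it}}\big).
\end{equation}
It has reach $r$. The inner sum has at most $M_r=\sum_{j\le r}\binom mj(|V|-1)^j\le2^m|V|^r$ nonzero terms.

\begin{proposition}[Score]\label{prop:score}
For every key-blind corpus, $\mu_i=\E[T_i\mid\cT]$ satisfies
\[
Z_i\,n\beta_{r+1}-d_i\ \le\ \mu_i\ \le\ Z_i\,n .
\]
Given $\cT$, the scores are independent, and $T_i-\mu_i$ has the law of $\sum_ja_j(1-E_j)$ with at most $n(M_r+1)$ terms, coefficients $a_j\in[0,1]$ and independent standard exponentials $E_j$.
\end{proposition}

\begin{proof}
Unused draws contribute mean $0$, so $\mu_i=0$ for a human document. For a watermarked one let $e_t=\1\{w_{it}\ne y_{it}\}$. At position $t$ only $u=\bar w_{it}$ contributes, and $\diff(\bar w_{it},\bar y_{it})=\bar e_t$. By \eqref{eq:identity},
\begin{equation}\label{eq:mean}
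\mu_i=\sum_t\lambda_t(\bar e_t)\,\{1-e_t-P_{it}(y_{it})\}\ \ge\ \sum_t\lambda_t(\bar e_t)(\delta-e_t).
\end{equation}
Both bounds now follow from \cref{lem:loss}. Finally, \eqref{eq:score} reads at most one entry of each draw. By \cref{lem:posterior}, that entry contributes one exponential if the draw is unused and at most two otherwise.
\end{proof}

For the converse, let $P_{a,B}$ give mass $1-\delta$ to a token $a$ and spread mass $\delta$ evenly over a set $B\subset V\setminus\{a\}$ of size $k-1$. The choice of $k$ gives $\max_vP_{a,B}(v)=1-\delta$. The \emph{hard source} draws its first $m$ tokens uniformly and uses $P_t=P_{a_t,B_t}$, with the pairs $(a_t,B_t)$ independent and uniform. The \emph{$c$-server editor} starts from the state $0$ and treats $\{w_t\ne a_t\}$ as a call. It publishes $y_t=a_t$ at open slots and $y_t=w_t$ elsewhere, so its edits are exactly the accepted calls.

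Let $Q_c$ be the resulting joint law of one published document and all its draws. Let $Q_0$ be that law for a human document that is uniform on $V^{m+n}$.

\begin{proposition}[Attack]\label{prop:attack}
For every distortion-free decoder and $c\in\{1,\dots,m+1\}$:
\begin{enumerate}[label=(\roman*)]
\item If $b>\beta_c$ and $n\ge2m/(b-\beta_c)$, then $H$ independent documents receive more than $bnH$ edits in total with probability at most $\exp\{-Hn(b-\beta_c)^2/2\}$.
\item The data available at reach $c-1$ have the same law under $Q_c$ as under $Q_0$. In particular $Q_{m+1}=Q_0$.
\item For $c\le m$, $\chi^2(Q_c\,\|\,Q_0)\le\exp(C_0n/|V|^c)-1$, where $C_0=(2k^3)^m$.
\end{enumerate}
\end{proposition}

\subsection{Sharp minimax error}

\begin{theorem}[Minimax error at reach $r$]\label{thm:error}
Fix $V$, $m$, $\delta$, $b$ and $r\in\{0,\dots,m\}$. For Gumbel-max, as $\min\{N,n\}\to\infty$,
\[
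\inf_{\hat\rho\text{ of reach }r}\ \ \sup_{\text{key-blind corpora}}\ \E\big[|\hat\rho-\rho|\,\1_{\Omega_b}\big]\ \longrightarrow\ \frac12\min\Big\{1,\frac b{\beta_{r+1}}\Big\}.
\]
For any distortion-free decoder the limit inferior is at least this value.
\end{theorem}

\begin{proof}
Write $\beta=\beta_{r+1}$. For the lower bound we may assume $b>0$ and $\hat\rho\in[0,1]$. Take $0<h<\min\{1,b/\beta\}$ and $H=\lfloor hN\rfloor$. Consider two corpora of independent documents in which the last $N-H$ are unedited output of the hard source. The first $H$ have law $Q_0$ in one corpus and $Q_{r+1}$ in the other. The shares differ by $H/N$, and by \cref{prop:attack}(ii) $\hat\rho$ has the same law in both. The event $\Omega_b$ is certain in the first corpus. In the second its probability tends to $1$, by \cref{prop:attack}(i) at the rate $b/h>\beta$. So the two risks sum to at least $h-o(1)$.

For the upper bound, $\hat\rho=\frac12$ suffices if $b\ge\beta$. Otherwise flag document $i$ when $T_i>n^{3/4}$, and let $f$ be the flagged fraction. Condition on $\cT$. By \cref{prop:score} and Chebyshev's inequality, a human document is flagged with probability at most $(M_r+1)/\sqrt n$. The same bound holds for missing a watermarked document with $d_i\le n\beta-2n^{3/4}$. On $\Omega_b$ there are at most $bnN/(n\beta-2n^{3/4})$ other watermarked documents. Thus on $\Omega_b$ we have $-\eta\le\rho-f\le b/\beta+\eta$, where $\eta\ge0$ and $\E\eta\to0$ uniformly over corpora. Take $\hat\rho=f+b/(2\beta)$.
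\end{proof}

An error of $\frac12$ is what one gets without looking at the data. Below the threshold, the editor can do no better in the limit than to hide a fraction $b/\beta_{r+1}$ of its documents completely and leave the rest untouched.

\begin{remark}[Equal weights are not enough]
Take $m=3$, $\delta=\frac12$ and $r=1$, and give weight $1$ to every pattern with $|x|\le1$. Editing alternate tokens in the first two thirds of a document makes the right side of \eqref{eq:mean} equal to $O(1)$. This uses rate $\frac13$, which is below $\beta_2=\frac4{11}$.
\end{remark}

\section{Bounds on the realized share}\label{sec:bounds}

\Cref{thm:error} holds the vocabulary fixed, so greater reach costs nothing in the limit. Real vocabularies are much larger than most documents. We now allow any reach and determine how much of it a finite corpus can use.

\subsection{A finite-sample bound}

Fix $\alpha\in(0,1)$. A statistic $\hat U\in[0,1]$ is \emph{valid at budget $b$} if $\Pr(\{\rho>\hat U\}\cap\Omega_b)\le\alpha$ for every key-blind corpus.

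\begin{proposition}[Realized share, key-blind editor]\label{prop:bound}
Let $b<\beta_{r+1}$, $T=\sum_iT_i$ and $\tau=\{2Nn(M_r+1)\log(1/\alpha)\}^{1/2}+\log(1/\alpha)$. For Gumbel-max,
\[
\hat U=\min\Big\{1,\ \frac{(T+\tau)_+}{Nn\,(\beta_{r+1}-b)}\Big\}
\]
is valid at budget $b$. Also $\rho\ge(T-\tau)/(Nn)$ with probability at least $1-\alpha$, whatever the number of edits.
\end{proposition}

\begin{proof}
For a standard exponential $E$, $a\in[0,1]$ and $|s|<1$,
$\log\E\exp\{sa(E-1)\}=-sa-\log(1-sa)\le s^2/\{2(1-|s|)\}$.
A sum $W$ of at most $J$ independent terms $a_j(1-E_j)$ is therefore sub-gamma on both sides, and \citep[Section~2.4]{blm}
\begin{equation}\label{eq:tail}
\Pr\big(\pm W>\sqrt{2Jz}+z\big)\le\exp(-z),\qquad z>0.
\end{equation}
Apply this given $\cT$ to $W=T-\sum_i\mu_i$. By \cref{prop:score}, $\sum_i\mu_i\le nK$ always, and $\sum_i\mu_i\ge nK(\beta_{r+1}-b)$ on $\Omega_b$.
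\end{proof}

\subsection{How much text each step needs}

We judge a bound by what it can certify about a corpus that is in fact entirely human. Define the \emph{resolution}
\[
R(b)=\inf_{\hat U\text{ valid at budget }b}\ \ \sup_{\text{corpora with }\rho=0}\ \E\,\hat U,
\]
where $\hat U$ may use all the draws.

\begin{theorem}[The staircase]\label{thm:rate}
There are constants $C$ and $n_0$, depending only on $(m,\delta,b,\alpha)$, such that the following hold for all $N$ and $V$.
\begin{enumerate}[label=(\roman*)]
\item If $0\le r\le m$ and $b<\beta_{r+1}$, then for Gumbel-max and every $n$,
\[
R(b)\le C\min\Big\{1,\sqrt{|V|^r/(Nn)}\Big\}.
\]
\item If $1\le r\le m$, $b>\beta_r$ and $n_0\le n\le|V|^r$, then for every distortion-free decoder,
\[
R(b)\ge C^{-1}\min\Big\{1,\sqrt{|V|^r/(Nn)}\Big\}.
\]
\item If $b>\delta$ and $n\ge n_0$, then for every distortion-free decoder,
\[
R(b)\ge1-\alpha-\exp\{-Nn(b-\delta)^2/2\}.
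\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On a human corpus $\E T=0$ and $\Var T\le NnM_r$, so $\E(T+\tau)_+\le\tau+\sqrt{NnM_r}$. Use \cref{prop:bound} and $M_r\le2^m|V|^r$.

(ii) Let $\pi=\min\{1,\sqrt{|V|^r/(Nn)}\}$. Draw the labels independently from $\mathrm{Bern}(\pi)$, and give the documents the laws $Q_r$ or $Q_0$ accordingly. The data then have law $\Pr_1=\{(1-\pi)Q_0+\pi Q_r\}^{\otimes N}$. Let $\Pr_0=Q_0^{\otimes N}$. Since $n\le|V|^r$, \cref{prop:attack}(iii) and convexity give $\chi^2(Q_r\|Q_0)\le\exp(C_0)\,n/|V|^r$. Hence
\[
1+\chi^2(\Pr_1\|\Pr_0)=\{1+\pi^2\chi^2(Q_r\|Q_0)\}^N\le\exp\{\exp(C_0)\}=:C_1 .
\]
Also $N\pi\ge1$, so $\Pr(\rho\ge\pi/2)\ge\frac18$ by the Paley--Zygmund inequality.

Let $\hat U$ be valid. For $n_0$ large enough, \cref{prop:attack}(i) shows that $\Omega_b$ fails with probability at most $(1-\alpha)/2$, whatever the labels. Validity applies to each fixed label vector, so $\Pr(\hat U\ge\rho\mid Z_1,\dots,Z_N)\ge(1-\alpha)/2$. It follows that $\Pr_1(\hat U\ge\pi/2)\ge(1-\alpha)/16$. By the Cauchy--Schwarz inequality, $\Pr_0(\hat U\ge\pi/2)\ge(1-\alpha)^2/(256C_1)$, which gives the claim.

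(iii) Let every document have law $Q_{m+1}$, so that $\rho=1$. Validity and \cref{prop:attack}(i) bound $\Pr(\hat U=1)$ below by the stated quantity, and $Q_{m+1}=Q_0$.
\end{proof}

Parts (i) and (ii) match for $\beta_r<b<\beta_{r+1}$. Equivalently, let $|V|\to\infty$ with $n$ large and fixed, and let the corpus have $|V|^\theta$ tokens, where $\theta>0$ is not an integer. The critical edit rate is then $\beta_c$ with $c=\min\{\lceil\theta\rceil,m+1\}$. With unlimited text it is $\delta$, whatever the context width.

\subsection{One key}\label{sec:onekey}

A deployed hash usually receives only the context, so that $\zeta_{itu}=\zeta_u$ for all $i$ and $t$, with $(\zeta_u)_{u\in V^m}$ independent. Documents now share draws. Some diversity is needed, since $N$ copies of one text are no more informative than one.

\begin{definition}[Spread corpus]\label{def:spread}
A key-blind corpus is \emph{$\kappa$-spread} if its labels are fixed, each document is generated and edited separately using its own independent seed $\omega_i$, and for all $i$, $t$ and $v$,
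\[
\Pr\big(v\in\{w_{it},y_{it}\}\ \big|\ \zeta,\ (w_{is},y_{is})_{s<t}\big)\le\kappa/|V| .
\]
\end{definition}

The probability averages over the unknown prompt, so each NTP may still be concentrated. Let $R_\kappa(b)$ be the resolution of Gumbel-max with one key, when validity and the supremum both refer to $\kappa$-spread corpora.

\begin{theorem}[One key]\label{thm:onekey}
Fix $m$, $\delta$, $n$, $\kappa\ge k$, an integer $1\le r\le m/2$, and $b$ with $\beta_r+m/n<b<\beta_{r+1}$. Let $|V|\to\infty$ and $N=\lceil|V|^\theta\rceil$. If $\theta>r$, then $R_\kappa(b)\to0$. If $0<\theta<r$, then $\liminf R_\kappa(b)\ge1-\alpha$.
\end{theorem}

The same score attains the upper bound. The proof of the impossibility half applies to every $r\le m$.

\section{Discussion}\label{sec:discussion}

Lacking the key is enough for an upper bound on the share, provided the substitution rate stays below a threshold that \eqref{eq:beta} gives exactly. A wide context lowers the threshold for pivots. For an auditor who uses the whole key, it raises the amount of text needed to approach the threshold $\delta$.

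\paragraph{Using the method.}
The weights take $O(n2^m)$ operations to compute, and the score takes $M_r$ key evaluations per token. Take $m=3$, $\alpha=0.05$ and $T=0$. At reach $0$, with $\delta=0.2$, $b=0.1$ and 2000 documents of 300 tokens, \cref{prop:bound} gives $\hat U\approx0.18$. At reach $1$, with $\delta=0.5$, $b=0.25$ and $|V|=50{,}000$, reaching $\hat U=0.1$ takes about $7\times10^9$ tokens. Side information helps. Suppose the auditor can list, from the published text, $D$ alternatives per position that include the original token wherever it was replaced. Restricting \eqref{eq:score} to these leaves \eqref{eq:mean} unchanged and replaces $|V|-1$ by $D$ in $M_r$. With $D=10$, the last figure falls to about $1.5\times10^6$.

\paragraph{Confident positions.}
Real text often violates the cap $1-\delta$ \citep{ye}. By \eqref{eq:mean}, \cref{prop:score,prop:bound} remain true without the cap if $\sum_t\{\max_vP_{it}(v)-1+\delta\}_+$ is added to $d_i$. A deterministic position therefore counts as $\delta$ of an edit.

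\paragraph{Limitations.}
The guarantees cover in-place substitutions, and we have not determined the thresholds with insertions and deletions. The lower bounds are worst-case over models. They use an editor who knows the top token and an auditor who does not know the prompt, and particular models may tolerate more edits. With one key, the spread condition is strong for natural language, and we do not know whether the steps with $r>m/2$ can be attained. The green-list scheme is not distortion-free and is not covered. The constants in \cref{thm:rate} are not optimized. All numbers above are evaluations of formulas; we ran no experiments.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Proof of \cref{lem:posterior}.}
Fix $\omega$ and candidate strings for the generated texts. These determine every $P_{it}$ and $\bar w_{it}$. The event that generation produces these strings is the intersection of the events $\{\cS(P_{it},\zeta_{it\bar w_{it}})=w_{it}\}$, each of which concerns a different draw. Conditioning on it preserves independence, leaves unused draws unchanged, and conditions each used draw on its winner.

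Within one draw, the variables $-\log U_v/P(v)$ with $P(v)>0$ are independent exponentials with rates $P(v)$. Their minimum $E_0$ is standard exponential and independent of the minimizer $w$. By lack of memory, given $(w,E_0)$, the excesses $-\log U_v-P(v)E_0$ for $v\ne w$ are independent standard exponentials. This also holds when $P(v)=0$. \qed

\paragraph{Proof of \cref{lem:loss}.}
(i) Regard the initial state as the acceptances in slots $1-m,\dots,0$. Let $G(t)$ count the acceptances up to slot $t$, including these, with $G(-m)=0$. For $t\ge1$ the acceptance rule reads
\[
G(t)=\max\big\{G(t-1),\ \min\{G(t-1)+\xi_t,\ G(t-m-1)+c\}\big\}.
\]
The right side is nondecreasing in the earlier values of $G$, and it increases by $1$ when they all do. So if two runs satisfy $G\le G'\le G+1$ up to some slot $t\ge0$ and have the same arrivals afterwards, they satisfy it forever.

For runs started from $x$ and $x'$, the inequalities hold up to slot $0$. The numbers of new acceptances are $G(j)-|x|$ and $G'(j)-|x|-1$, which proves the first claim. Applying it to $x\circ0$ and $x\circ1$ gives $0\le\lambda_t\le1$. For runs that differ only in that $\xi_s=0$ and $\xi'_s=1$, the inequalities hold up to slot $s$, which proves the last claim.

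(ii) Let $z_1,\dots,z_{m+1}$ be independent $\mathrm{Bern}(\delta)$ variables conditioned on having sum at most $c$, and let $x=(z_1,\dots,z_m)$. Given $x$, the variable $z_{m+1}$ is $\mathrm{Bern}(\delta)$ if $|x|<c$ and is $0$ otherwise. So $x\mapsto x\circ z_{m+1}$ is one step of the system. By exchangeability, $x\circ z_{m+1}$ has the law of $x$. This law is therefore stationary, and under it each slot accepts with probability $\E z_{m+1}=\beta_c$. Hence $\E\phi_n(x)=n\beta_c$, while (i) gives $\phi_n(0)-m\le\phi_n(x)\le\phi_n(0)$.

(iii) We claim that for every state $x$ and $z\in\{0,1\}$,
\begin{equation}\label{eq:bellman}
\phi_{n-t+1}(x)\ \le\ z+\lambda_t(x)(\delta-z)+\phi_{n-t}(x\circ z).
\end{equation}
If $|x|<c$, conditioning on the first arrival gives $\phi_{n-t+1}(x)=\phi_{n-t}(x\circ0)+\delta\lambda_t(x)$. By \eqref{eq:weights}, $z+\phi_{n-t}(x\circ z)=\phi_{n-t}(x\circ0)+z\lambda_t(x)$, so \eqref{eq:bellman} is an equality. If $|x|\ge c$, then $\lambda_t(x)=0$ and $\phi_{n-t+1}(x)=\phi_{n-t}(x\circ0)$, so \eqref{eq:bellman} follows from (i).

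Sum \eqref{eq:bellman} over $t$ with $x=\bar e_t$ and $z=e_t$. Since $\phi_0=0$,
\[
\sum_{t=1}^ne_t+\sum_{t=1}^n\lambda_t(\bar e_t)(\delta-e_t)\ \ge\ \phi_n(\bar e_1)\ \ge\ \phi_n(0)-|\bar e_1|\ \ge\ n\beta_c-|\bar e_1| .
\]
Rearranging gives the claim. \qed

\paragraph{Proof of \cref{prop:attack}.}
(i) The draws are fresh and the decoder is distortion-free, so the indicators $\1\{w_t\ne a_t\}$ are independent $\mathrm{Bern}(\delta)$. By \cref{lem:loss}, the total number of edits has mean at most $H(n\beta_c+m)\le bnH-Hn(b-\beta_c)/2$, and it changes by at most $1$ with each of the $Hn$ indicators. The bounded differences inequality \citep[Theorem~6.2]{blm} bounds the probability of exceeding the mean by $s$ by $\exp\{-2s^2/(Hn)\}$. Take $s=Hn(b-\beta_c)/2$.

\emph{The likelihood ratio.} For a value $z$ of a draw and a token $v$, let
\[
\ell(z,v)=|V|\;\Pr\big(\cS(P_{a,B},z)=v\big),
\]
where the probability is over a uniform pair $(a,B)$. The token $v$ lies in the support of $P_{a,B}$ with probability $k/|V|$, so $0\le\ell\le k$. For a random draw, $\E\,\ell(\zeta,v)=|V|\,\E P_{a,B}(v)=1$.

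Fix all the draws and the past of $(w,y)$. At an open slot, $y_t=a_t$ is uniform, and given $y_t$ the set $B_t$ is a uniform $(k-1)$-subset of $V\setminus\{y_t\}$. At a full slot, $w_t=y_t=v$ with probability $\ell(\zeta_{t\bar w_t},v)/|V|$.

Accordingly, given $(y,\zeta)$, define a \emph{reconstruction} as follows. Draw independent uniform $(k-1)$-subsets $B_t\subset V\setminus\{y_t\}$ for $t=1,\dots,n$. Put $w_t=y_t$ for $t\le0$, and recursively set
\[
(w_t,\ell_t)=
\begin{cases}
\big(\cS(P_{y_t,B_t},\zeta_{t\bar w_t}),\ 1\big)&\text{if }|\diff(\bar w_t,\bar y_t)|<c\quad\text{(open)},\\[2pt]
\big(y_t,\ \ell(\zeta_{t\bar w_t},y_t)\big)&\text{otherwise}\quad\text{(full)}.
\end{cases}
\]
Multiplying the transition probabilities above and summing over $w$ gives
\begin{equation}\label{eq:lr}
L(y,\zeta):=\frac{dQ_c}{dQ_0}(y,\zeta)=\E\Big[\prod_{t=1}^n\ell_t\ \Big|\ y,\zeta\Big].
\end{equation}
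In the rest of the proof $(y,\zeta)$ has law $Q_0$.

(ii) Condition on $y$, the sets $B_t$, and all draws $\zeta_{tu}$ with $|\diff(u,\bar y_t)|<c$. Reveal the remaining draws in order of $t$. The context $\bar w_t$ is determined before step $t$. If the slot is full, its draw has not yet been revealed, so $\ell_t$ has conditional mean $1$. If it is open, $\ell_t=1$. Hence $\prod_t\ell_t$ has conditional mean $1$. By \eqref{eq:lr}, so does $L$ given the data at reach $c-1$, which is the claim.

(iii) Take two reconstructions that are independent given $(y,\zeta)$, and mark the second with primes. Then $\E L^2=\E\prod_t\ell_t\ell'_t$. Define
\[
J_s=\1\{B_s\cap B'_s\ne\emptyset\},\qquad I_t=\1\{J_{t-m}+\dots+J_{t-1}\ge c\},
\]
with $J_s=0$ for $s\le0$. Condition on $y$ and all the sets $B_s,B'_s$, which fixes every $I_t$, and reveal the draws in order of $t$. There are three cases.
\begin{itemize}
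\item If $\bar w_t\ne\bar w'_t$, the two factors use different draws, and $\ell_t\ell'_t$ has conditional mean $1$.
\item If $\bar w_t=\bar w'_t$ and the slot is open, then $\ell_t\ell'_t=1$.
\item If $\bar w_t=\bar w'_t$ and the slot is full, the conditional mean is $\E\,\ell(\zeta,y_t)^2\le k$. In this case $w_s=w'_s\ne y_s$ at $c$ or more positions $s$ of the window. Each such token lies in $B_s\cap B'_s$, so $I_t=1$.
\end{itemize}
Therefore
\begin{equation}\label{eq:overlap}
\E\Big[\prod_t\ell_t\ell'_t\ \Big|\ y,B,B'\Big]\le k^{\sum_tI_t}.
\end{equation}
The $J_s$ are independent, with $\Pr(J_s=1)\le(k-1)^2/(|V|-1)\le k^2/|V|$. So
\[
\Pr(I_t=1)\le p:=\binom mc\Big(\frac{k^2}{|V|}\Big)^c\le\frac{(2k^2)^m}{|V|^c}.
\]
Within a residue class of $t$ modulo $m$, the $I_t$ depend on disjoint windows and are independent. H\"older's inequality over the $m$ classes gives
\[
\E L^2\le\prod_{j=1}^m\Big(\E\,k^{m\sum_{t\equiv j}I_t}\Big)^{1/m}\le(1+k^mp)^{n/m}\le\exp(C_0n/|V|^c),
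\]
and $\chi^2(Q_c\|Q_0)=\E L^2-1$. \qed

\paragraph{Proof of \cref{thm:onekey}.}
Constants $C$ may depend on all the fixed parameters, including $n$ and $\kappa$. All estimates are uniform over $\kappa$-spread corpora. Write $g_{uv}=1+\log U_{u,v}$. The score \eqref{eq:score} becomes $T_i=\sum_{u,v}A_i(u,v)g_{uv}$, where $A_i(u,v)\ge0$ is a function of $y_i$. It is at most the number of $t$ with $y_{it}=v$ and $|\diff(u,\bar y_{it})|\le r$. By \cref{def:spread},
\begin{equation}\label{eq:spread}
\Pr(\bar w_{it}=u\text{ for some }t\mid\zeta)\le C|V|^{-m},\qquad
\E[A_i(u,v)\mid\zeta]\le C|V|^{r-m-1}.
\end{equation}

\emph{Step 1: a uniform bound.} Each $T_i$ is a combination, with coefficients in $[0,1]$, of at most $2^mn$ sums of the form $\sum_{u:\,\diff(u,u')=x}g_{uv}$ with $|x|\le r$. There are at most $2^m|V|^{m+1}$ such sums, and each has at most $|V|^r$ independent terms. By \eqref{eq:tail} and a union bound, $|T_i|+d_i\le\Gamma(\zeta)$ for every seed, where $\E\Gamma^2\le C|V|^r\log|V|$.

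\emph{Step 2: the effect of the key.} Let $F_i=T_i+d_i$ and $f_i(\zeta)=\E[F_i\mid\zeta]$. Let $\zeta'$ be the key with one draw $\zeta_u$ replaced by an independent copy. Generation runs identically under the two keys until it first uses the context $u$. So the set of seeds for which it ever uses $u$ depends only on the other draws, and by \eqref{eq:spread} it has probability at most $C|V|^{-m}$. For all other seeds, $w_i$ and $y_i$ are unchanged. Hence
\[
|f_i(\zeta)-f_i(\zeta')|\le C|V|^{-m}\{\Gamma(\zeta)+\Gamma(\zeta')\}+\Big|\sum_v\bar A(u,v)(g_{uv}-g'_{uv})\Big|,
\]
where $\bar A(u,v)$ is the integral of $A_i(u,v)$ over those other seeds. It depends only on the other draws and is at most $C|V|^{r-m-1}$. The last sum therefore has second moment at most $C|V|^{2r-2m-1}$. The Efron--Stein inequality \citep[Theorem~3.1]{blm} bounds $\Var f_i$ by half the sum over $u$ of $\E\{f_i(\zeta)-f_i(\zeta')\}^2$. Since $2r\le m$,
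\[
\Var f_i\le C\big(|V|^{r-m}\log|V|+|V|^{2r-m-1}\big)\to0 .
\]
Documents are independent given the key, so for $\theta>r$,
\begin{equation}\label{eq:var}
\Var\Big(\frac1N\sum_iF_i\Big)\le\frac{\E\Gamma^2}N+\max_i\Var f_i\to0 .
\end{equation}
The same argument for the bounded variables $d_i$ gives $\Var(N^{-1}\sum_id_i)\le C(N^{-1}+|V|^{-m})$, with no restriction on $r$ or $\theta$.

\emph{Step 3: the mean.} A human document is independent of the key, so $\E F_i=0$. For a watermarked document, let $\mathcal G$ be the event that $\bar w_{is}\ne\bar w_{it}$ and $|\diff(\bar w_{is},\bar y_{it})|>r$ for all $s\ne t$. If $\mathcal G$ fails, then one of a bounded number of systems of equalities holds, in which tokens at $m-r$ distinct positions each equal a specified token at an earlier position. By \cref{def:spread}, $\Pr(\mathcal G^c)\le C|V|^{r-m}$.

Condition on $(\omega_i,w_i)$. As in \cref{lem:posterior}, draws not used by this document contribute mean $0$. On $\mathcal G$, each used draw is used once and enters $T_i$ only at its own position. So \eqref{eq:mean} holds, and $F_i$ has conditional mean at least $n\beta_{r+1}$. Off $\mathcal G$, the used draws contribute at most $n^2\max_{u,v}|g_{uv}|$ in absolute value. Since $\E\max_{u,v}g_{uv}^2\le C\log^2|V|$, the Cauchy--Schwarz inequality gives $\E F_i\ge n\beta_{r+1}-o(1)$.

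\emph{Step 4: $\theta>r$.} By Step 3, \eqref{eq:var} and Chebyshev's inequality, there is a deterministic $\eta\to0$ such that $N^{-1}\sum_iF_i\ge\rho n\beta_{r+1}-\eta$ with probability at least $1-\alpha$. On $\Omega_b$ this implies $T/N+\eta\ge\rho n(\beta_{r+1}-b)$. So the bound of \cref{prop:bound}, with $\tau$ replaced by $N\eta$, is valid. On human corpora its mean tends to $0$ by \eqref{eq:var}.

\emph{Step 5: $0<\theta<r$.} Let every document come from the hard source and the $r$-server editor. This corpus is $k$-spread, because $\{w_t,y_t\}\subset\{a_t\}\cup B_t$. The uniform human corpus is $1$-spread. A document can be coupled with its fresh-draw version until a context repeats, which happens with probability at most $C|V|^{-m}$. So $\E d_i\le n\beta_r+m+o(1)$, and the last sentence of Step 2 gives $\Pr(\Omega_b)\to1$.

Formula \eqref{eq:lr}, with $c=r$, was derived for fixed draws, so it holds with one key. For two reconstructions put $\Sigma_t=\{y_t\}\cup B_t\cup B'_t$, with $\Sigma_t=\{y_t\}$ for $t\le0$. Both contexts at step $t$ lie in $\Sigma_{t-m}\times\dots\times\Sigma_{t-1}$. The sets $\Sigma_t$ are independent, and each meets a given set of at most $2k$ tokens with probability at most $4k^2/|V|$. So these $n$ product sets are pairwise disjoint except with probability $C|V|^{-m}$. When they are disjoint, different steps use different draws, and \eqref{eq:overlap} holds as before. In all cases $\prod_t\ell_t\ell'_t\le k^{2n}$. Hence
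\[
\E L^2\le1+k^{2n}\big(np+C|V|^{-m}\big)\le1+C|V|^{-r}.
\]
In both corpora the key has the same law, and the documents are independent and identically distributed given the key. By the chain rule, the Kullback--Leibler divergence between the joint laws of key and corpus is $N\,\E[L\log L]\le N(\E L^2-1)\le CN|V|^{-r}\to0$. A valid bound equals $1$ with probability at least $1-\alpha-o(1)$ on the watermarked corpus. By Pinsker's inequality, the same holds on the human corpus. \qed

\end{document}
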